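# The Price of Cross-Fitting in Regression-adjusted Estimators for Probabilistic Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression MSR estimates the probabilistic values of $n$ players by learning a surrogate for the game and correcting it with a Monte Carlo average. With $k$-fold cross-fitting, each of its $m$ samples serves both purposes. We ask what this double use costs when the learner is arbitrary. For a scalar target, the mean squared error can grow by a factor of order $k$, and the existing guarantee for Regression MSR pays $k^2$. We show that the cost is instead governed by a restricted isometry constant, because one surrogate must serve all players.

For Banzhaf values, with a subexponential budget and bounded residuals that are not exponentially small, cross-fitting is asymptotically free for every learner if and only if $k\ln(em/k)=o(n)$. When $k$ and $m/k$ diverge and $k\ln(m/k)/n\to\gamma$, the worst-case inflation of the mean squared error is exactly the larger root of $\lambda-1-\ln\lambda=2\gamma$. With no condition on the residuals, we improve the sample bound for weighted Banzhaf values from $O(k^2n/\epsilon)$ to $O((n+k\ln(em/k))/\epsilon)$ at constant confidence. Our general bounds cover all probabilistic values; for Shapley values, the corresponding threshold is near $k=\sqrt n$. Finally, we show that the held-out residuals estimate the error of the individual run.

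## 1 Introduction

Attribution methods explain a model by dividing its behavior among features or training points. Since attributions are usually estimated from a limited number of model evaluations, one needs to know how accurate they are.

A standard family of attributions is the *probabilistic values*. For a game $v:2^{[n]}\to\mathbb R$, these are
$$
\phi_i(v)=\sum_{S\subseteq[n]\setminus\{i\}}p_{|S|}\,[v(S\cup\{i\})-v(S)],
$$
where $p_s\ge0$ and $\sum_s\binom{n-1}{s}p_s=1$. Weighted Banzhaf values have $p_s=\theta^s(1-\theta)^{n-1-s}$ with $\theta\in(0,1)$, and $\theta=1/2$ gives Banzhaf values. Beta Shapley values have $p_s\propto\mathrm{Beta}(s+\beta,n-1-s+\alpha)$ with $\alpha,\beta\ge1$, and $\alpha=\beta=1$ gives Shapley values.

Set $p_{-1}=p_n=0$ and
$$
a_i(S)=p_{|S|-1}\mathbf 1[i\in S]-p_{|S|}\mathbf 1[i\notin S].
$$
Let $\mathcal D$ be a distribution that is positive wherever $a(S)\ne0$, and put $\psi(S)=a(S)/\mathcal D(S)\in\mathbb R^n$. Then $\phi(v)=\mathbb E_{S\sim\mathcal D}[v(S)\psi(S)]$. The sample version of this expectation is the *maximum sample reuse* (MSR) estimator [WJ23].

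### 1.1 Using Every Sample Twice

Witter, Liu and Musco [WLM25] reduce the variance of MSR with a learned surrogate $f$, such as a boosted tree ensemble. Their estimator, Regression MSR, computes $\phi(f)$ exactly and applies MSR to $v-f$. To remain unbiased, it divides the samples into $k$ folds and corrects each surrogate on the fold withheld from it.

The $k$ corrections are dependent, since each fold helps train the surrogates of the other folds. The guarantee of [WLM25] handles this dependence with a union bound and requires $m\ge k^2n/(\epsilon\delta)$. It thus deteriorates as the training sets grow. We ask: *how much worse is cross-fitting than correcting the same surrogates on $m$ fresh samples?*

The usual way to control dependence between folds is to restrict the learner. One assumes that it converges to a fixed function [CCD+18], that it is stable [AZ20, BBJM20], or that its dependence on the data is local [Fav26]. For probabilistic values, Liu, Lee, Zhang and Tang [LLZT26] expand the error around a nonrandom surrogate, with explicit remainders for self-normalized and least-squares estimators. Such an expansion identifies the error when the fluctuations of the fit are small compared with its residual. A flexible learner may instead have a residual that consists mostly of those fluctuations.

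**Beyond Stability.** For scalar targets, some restriction is necessary. Nachum, Urbanke and Weinberger [NUW25] give learners for which $k$-fold cross-validation has mean squared error $\Omega(k/m)$, no better in order than a single fold. Covariance between folds also matters for standard estimators with many covariates [JMSS22].

### 1.2 Our Contributions

We show that Regression MSR escapes this scalar obstruction. The learner chooses only one number for each sample, its residual, and that number multiplies a random vector in $\mathbb R^n$.

For every learner, we decompose the error into orthogonal pieces, each involving at most $k$ of the sampled vectors $\psi(S)$. If every $k$ of these vectors are nearly orthogonal, the folds cannot substantially reinforce one another in mean square. This is the *restricted isometry property* of compressed sensing [CT05], and its threshold $k\ln(em/k)\approx n$ becomes the threshold for cross-fitting.

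This gives a two-sided formula for the mean squared error (Theorem 1) and an improved sample bound under the hypotheses of [WLM25] (Theorem 2). A related argument shows that the held-out residuals track the realized error (Theorem 3). We then construct learners that attain the threshold (Theorem 4) and determine the exact worst case for Banzhaf values (Theorem 5).

Several tools are borrowed. The decomposition is a coarse form of the Hoeffding–Efron–Stein decomposition [Hoe48, ES81]. Lemma 3 adapts the decoupling argument for matrices with independent columns [ALPT11, Ver12]. The lower bounds use the parity trick from hat-guessing puzzles, and Theorem 5 uses the second-moment argument behind the multivariate covering lemma [EK11]. To our knowledge, the connection between cross-fitting and restricted isometry is new.

## 2 Cross-Fitting with an Arbitrary Learner

We study the with-replacement estimator to which the error bound of [WLM25] applies. Throughout, $k\ge2$, $m=kN$, and $\|\cdot\|$ is the Euclidean norm.

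> **Algorithm 1: Cross-fit Regression MSR** [WLM25]
>
> 1. Draw $S_1,\dots,S_m$ independently from $\mathcal D$. Split $[m]$ into folds $F_1,\dots,F_k$ of size $N$.
> 2. For each $\ell$, learn $f^{(\ell)}$ from the samples outside $F_\ell$. Let $r_\ell=v-f^{(\ell)}$.
> 3. Return $\tilde\phi=\frac1k\sum_\ell\phi(f^{(\ell)})+\frac1m\sum_\ell\sum_{t\in F_\ell}r_\ell(S_t)\psi(S_t)$.

The learner may be any function of the training folds and of an independent seed shared by all folds. With $S\sim\mathcal D$ a fresh sample, define
$$
R_\ell=\mathbb E_S\big[r_\ell(S)^2\|\psi(S)\|^2\big],\qquad
R=\frac1k\sum_\ell\mathbb ER_\ell,\qquad
\rho=\frac1k\sum_\ell\mathbb E\,r_\ell(S)^2.
$$
In this notation, [WLM25] prove that if $m\ge k^2n/(\epsilon\delta)$, then with probability at least $1-\delta$,
$$
\|\tilde\phi-\phi\|^2\le\frac{\epsilon}{n}\max_\ell R_\ell. \tag{1}
$$
They recommend the distribution $\mathcal D^\star(S)=\|a(S)\|/Z$, where $Z=\sum_S\|a(S)\|$. Under $\mathcal D^\star$ we have $\|\psi\|=Z$ and $R=Z^2\rho$. For Banzhaf values, $\mathcal D^\star$ is uniform.

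Our bounds compare the length of $\psi$ with its size in any single direction. Call a function $\sigma\ge0$ a *scale* if
$$
\mathbb E_S\exp\big(\langle\psi(S),z\rangle^2/\sigma(S)^2\big)\le2
\quad\text{for every unit vector }z,
$$
with $0/0=0$. Let $d(S)=\max\{1,\min\{|S|,n-|S|\}\}$. The letter $C$ denotes constants that are universal, except that they may depend on $\theta$ or on $\alpha,\beta$ in statements about those families.

**Lemma 1 (Scales).** *Suppose that $\mathcal D(S)$ depends only on $s=|S|$. The following are scales.*

1. *For any probabilistic value,*
$$\sigma(S)=\frac{C}{\mathcal D(S)}\Big(p_{s-1}+p_s+\frac{|sp_{s-1}-(n-s)p_s|}{\sqrt n}\Big).$$
2. *For Beta Shapley values, $\sigma(S)=C\|\psi(S)\|/\sqrt{d(S)}$.*
3. *For weighted Banzhaf values under $\mathcal D^\star$, $\sigma(S)=C\|\psi(S)\|/\sqrt n$.*

Fix a scale, and let $Q_\ell=\mathbb E_S[r_\ell^2\sigma^2]$ and $Q=\frac1k\sum_\ell\mathbb EQ_\ell$. Since $\mathbb E_S[\langle\psi,z\rangle^2/\sigma^2]\le1$ for unit $z$, Cauchy–Schwarz gives
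$$
\|\phi(r_\ell)\|^2\le Q_\ell. \tag{2}
$$
If step 3 used $m$ fresh samples, the mean squared error would therefore lie between $(R-Q)/m$ and $R/m$. For $R>0$, we measure the price of cross-fitting by the *inflation*
$$
\Lambda=\frac{m\,\mathbb E\|\tilde\phi-\phi\|^2}{R}.
$$
Jensen's inequality gives $\Lambda\le k$. Our first theorem shows that $\Lambda$ is close to $1$ when the effective dimension $R/Q$ is large.

**Theorem 1 (Mean Squared Error).** *Suppose that $|r_\ell(S)|\,\|\psi(S)\|\le B$ always. For every $u\ge k\ln(em/k)$,*
$$
\Big|m\,\mathbb E\|\tilde\phi-\phi\|^2-R\Big|\le C\big(\sqrt{uQR}+uQ\big)+e^{-u}B^2.
$$

The next guarantee, like (1), needs no condition on the game or the learner.

**Theorem 2 (Error Guarantee).** *Let $\delta\in(0,1)$ and $u=k\ln(em/k)+\ln(1/\delta)$. With probability at least $1-\delta$,*
$$
\|\tilde\phi-\phi\|^2\le\frac{C}{m\delta}\max_\ell\,(R_\ell+uQ_\ell).
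$$

The quantity $R$ has an unbiased estimate that needs no further evaluations of $v$:
$$
\hat R=\frac1m\sum_\ell\sum_{t\in F_\ell}r_\ell(S_t)^2\|\psi(S_t)\|^2.
$$
This estimate also tracks the error of the particular run that produced it.

**Theorem 3 (Estimating the Realized Error).** *For every game and learner,*
$$
\mathbb E\Big|m\|\tilde\phi-\phi\|^2-\hat R\Big|
\le Ck\sqrt{\ln m}\;\max_\ell\Big(\mathbb E\big[r_\ell(S)^4\sigma(S)^2\|\psi(S)\|^2\big]\Big)^{1/2}.
$$

The proofs appear in Appendices A–C. We now specialize these results to $\mathcal D^\star$.

**Weighted Banzhaf Values.** Here $Q_\ell\le CR_\ell/n$ for every residual. By Theorem 2, inequality (1) holds with probability at least $1-\delta$ as soon as
$$
m\ge C\,\frac{n+k\ln(em/k)+\ln(1/\delta)}{\epsilon\delta}. \tag{3}
$$
If $|r_\ell|\le1$, Theorem 1 gives
$$
|\Lambda-1|\le C\big(\sqrt{u/n}+u/n\big)+e^{-u}/\rho. \tag{4}
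$$
If $\mathbb Er_\ell(S)^4\le K\rho^2$ for all $\ell$, the bound in Theorem 3 is at most $Ck\sqrt{K\ln m/n}\cdot R$.

**Shapley Values.** Here $R/Q$ is, up to a constant, the harmonic mean of $d(S)$ weighted by the squared residual. It is large unless the residual concentrates on nearly empty or nearly full sets. If $|r_\ell|\le1$, then $R=\Theta(n\rho)$ and $Q=O(\sqrt n)$ (Appendix C). Thus (4) holds with $\rho\sqrt n$ in place of $n$, and the bound in Theorem 3 is $O(kn^{3/4}\sqrt{\ln m})$.

**Choosing $k$.** Below these thresholds, we may let $k$ grow with $n$. Each surrogate is then trained on $(1-o(1))m$ samples, while the correction is asymptotically as accurate as one computed on $m$ new samples.

## 3 Worst-Case Learners

We now show that the thresholds are real. The proofs appear in Appendix D.

**Theorem 4 (Lower Bounds).** *Under $\mathcal D^\star$, there are games and learners with residuals in $\{-1,0,1\}$ that satisfy the following.*

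1. *For Banzhaf values, let $j=\min\{n,1+\lfloor\log_2N\rfloor\}$. The surrogates are decision trees of depth $j$, we have $\rho\ge1/N$, and*
$$
\Lambda\ge1+\frac{(k-1)j}{4n},\qquad
\Pr\Big[\|\tilde\phi-\phi\|^2\ge\frac{kj}{16nm}\max_\ell R_\ell\Big]\ge\frac1{16}.
$$
2. *For Shapley values with $n\ge2$ and $N\ge Cn^{3/2}$, we have $R=\Theta(\sqrt n)$ and $\Lambda\ge k/16$.*

Part 1 shows that the term $k\ln(em/k)$ in (3) is necessary when $N\le2^n$.

For Shapley values with $|r_\ell|\le1$, the benchmark $R$ is at most of order $n$. Theorem 1 makes the excess $(\Lambda-1)R$ equal to $o(n)$ when $k\ln(em/k)=o(\sqrt n)$. By part 2, the excess can be $\Omega(n)$ when $k\ge\sqrt n$ and the folds are large.

Call a sequence of games and learners, indexed by $n$, *nondegenerate* if $|r_\ell|\le1$ and $\ln(1/\rho)=o(n)$. Combining (4) with part 1 gives the exact threshold.

**Corollary.** *Consider Banzhaf values with uniform sampling and $\ln m=o(n)$. Then $\Lambda\to1$ for every nondegenerate sequence if and only if $k\ln(em/k)=o(n)$.*

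At the threshold, we can identify the worst case exactly.

**Theorem 5 (Exact Price of Cross-Fitting).** *Consider Banzhaf values with uniform sampling. Let $n,k,N\to\infty$ with $k\ln N/n\to\gamma\in(0,\infty)$, and let $\lambda_\gamma>1$ solve*
$$
\lambda-1-\ln\lambda=2\gamma.
$$
*Every nondegenerate sequence has $\limsup\Lambda\le\lambda_\gamma$. For every $\lambda<\lambda_\gamma$, some nondegenerate sequence has $\liminf\Lambda\ge\lambda$.*

The price is $1+2\sqrt\gamma+O(\gamma)$ for small $\gamma$ and is asymptotic to $2\gamma$ for large $\gamma$.

## Limitations and Broader Impacts

Our results concern independent samples. They do not cover the stratified design without replacement that [WLM25] also implement. The constants in Theorems 1–3 are not optimized and should not be expected to give useful numerical bounds for a hundred players. We report no experiments.

The learners in Section 3 are adversarial. They show the limits of any analysis that treats the learner as a black box, but they do not show that XGBoost behaves this way. For Banzhaf values, Theorem 3 needs $k^2\ln m\ll n$, and we do not know whether it extends to the threshold of Theorem 1.

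The results may help users judge the sampling error of an attribution. They say nothing about whether the chosen game is a good explanation of the model.

## References

[ALPT11] R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constructive Approximation*, 2011.

[AZ20] M. Austern, W. Zhou. Asymptotics of cross-validation. arXiv:2001.11111.

[BBJM20] P. Bayle, A. Bayle, L. Janson, L. Mackey. Cross-validation confidence intervals for test error. *NeurIPS*, 2020.

[CCD+18] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.

[CT05] E. Candès, T. Tao. Decoding by linear programming. *IEEE Transactions on Information Theory*, 2005.

[EK11] A. El Gamal, Y.-H. Kim. *Network Information Theory*. Cambridge University Press, 2011.

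[ES81] B. Efron, C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 1981.

[Fav26] B. Fava. Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944.

[Hoe48] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

[JMSS22] K. Jiang, R. Mukherjee, S. Sen, P. Sur. A new central limit theorem for the augmented IPW estimator: Variance inflation, cross-fit covariance and beyond. arXiv:2205.10198.

[LLZT26] Z. Liu, K. Lee, Y. Zhang, W. Tang. First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827.

[NUW25] I. Nachum, R. Urbanke, T. Weinberger. The structure of cross-validation error: Stability, covariance, and minimax limits. arXiv:2511.03554.

[Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

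[WJ23] J. T. Wang, R. Jia. Data Banzhaf: A robust data valuation framework for machine learning. *AISTATS*, 2023.

[WLM25] R. T. Witter, Y. Liu, C. Musco. Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. *NeurIPS*, 2025. arXiv:2506.11849.

## A Proof of the Error Bounds

Write $e=\tilde\phi-\phi$. By linearity of $\phi$,
$$
me=\sum_{t=1}^m g_t,\qquad g_t=r_\ell(S_t)\psi(S_t)-\phi(r_\ell)\quad(t\in F_\ell). \tag{5}
$$
A *pattern* is a set $J\subseteq[m]$ with at most one index in each fold. There are $(N+1)^k$ patterns.

**Lemma 2 (Sparse Decomposition).** *Suppose that $|r_\ell|\,\|\psi\|\le B$. There are real random variables $c_{J,t}$, for patterns $J$ and $t\in J$, such that*
$$
T_J=\sum_{t\in J}c_{J,t}\psi(S_t),\quad
D_J=\sum_{t\in J}c_{J,t}^2\|\psi(S_t)\|^2,\quad
H_J=\sum_{t\in J}c_{J,t}^2\sigma(S_t)^2
$$
*satisfy the following.*

1. $m^2\,\mathbb E\|e\|^2=\sum_J\mathbb E\|T_J\|^2-N\sum_\ell\mathbb E\|\phi(r_\ell)\|^2$.
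2. $\sum_J\mathbb ED_J=mR$ *and* $\sum_J\mathbb EH_J=mQ$.
3. *If each event $\mathcal E_J$ is determined by $(S_t)_{t\in J}$ and has probability at most $\xi$, then*
$$
\frac1m\sum_J\mathbb E\Big[\big|\|T_J\|^2-D_J\big|\,\mathbf 1_{\mathcal E_J}\Big]\le(16N)^kB^2\xi.
$$

*Proof.* Fix the seed; all three claims survive averaging over it. For $t\in F_\ell$, define
$$
P_tg=\mathbb E[g\mid S_t,\text{ the other folds}]-\mathbb E[g\mid\text{the other folds}].
$$
Within a fold, these are mutually orthogonal projections on $L^2$. Let $P_J^\ell=P_t$ if $J\cap F_\ell=\{t\}$, and let $P_J^\ell=\mathrm{Id}-\sum_{t\in F_\ell}P_t$ if $J$ misses $F_\ell$. Operators belonging to different folds commute. Hence the products $P_J=\prod_\ell P_J^\ell$ are mutually orthogonal projections that sum to the identity.

For each fixed $S$, put
$$
r_{\ell,J}(S)=\Big(\prod_{\ell'\ne\ell}P_J^{\ell'}\Big)r_\ell(S).
$$
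This random function does not depend on fold $\ell$. Set $c_{J,t}=r_{\ell,J}(S_t)$ for $t\in J\cap F_\ell$. For fixed $t\in F_\ell$ and $S$, Parseval's identity gives $\sum_{J\ni t}\mathbb E\,r_{\ell,J}(S)^2=\mathbb E\,r_\ell(S)^2$. This proves claim 2.

Since $P_tg_t=g_t$, we have $P_Jg_t=0$ unless $t\in J$. If $t\in J\cap F_\ell$, then $P_Jg_t=c_{J,t}\psi(S_t)-\phi(r_{\ell,J})$. Therefore
$$
T_J=P_J(me)+\sum_{\ell:\,J\cap F_\ell\ne\emptyset}\phi(r_{\ell,J}).
$$
The term $\phi(r_{\ell,J})$ lies in the range of $P_{J\setminus F_\ell}$, so all terms on the right are orthogonal. Take squared $L^2$ norms, sum over $J$, and apply Parseval's identity again. This proves claim 1.

For claim 3, fix $S$ and apply first those factors in $r_{\ell,J}(S)$ that have the form $P_t$. Each at most doubles the supremum norm and leaves a function that depends on its fold only through $S_t$. With $(S_t)_{t\in J}$ fixed, the remaining factors are contractions in $L^2$ of the folds that $J$ misses. Thus
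$$
\mathbb E[D_J\mid(S_t)_{t\in J}]\le k4^kB^2. \tag{6}
$$
Cauchy–Schwarz gives $\big|\|T_J\|^2-D_J\big|\le kD_J$. Finally, $(N+1)^kk^24^k/m\le(16N)^k$. ∎

**Lemma 3 (Near Isometry).** *Fix $J$ with $|J|\le k$, and let $w\ge k$. With probability at least $1-e^{-w}$, every $c\in\mathbb R^J$ satisfies*
$$
\bigg|\Big\|\sum_{t\in J}c_t\psi(S_t)\Big\|-\Big(\sum_{t\in J}c_t^2\|\psi(S_t)\|^2\Big)^{1/2}\bigg|
\le8\sqrt w\,\Big(\sum_{t\in J}c_t^2\sigma(S_t)^2\Big)^{1/2}.
$$

*Proof.* Put $\zeta_t=\psi(S_t)/\sigma(S_t)$ and absorb $\sigma(S_t)$ into $c_t$. For $I\subseteq J$, condition on $(\zeta_t)_{t\in J\setminus I}$. Take a $\frac12$-net, of size at most $5^k$, of the unit sphere in their span. Each net point $z$ satisfies
$$
\mathbb E\exp\sum_{t\in I}\langle\zeta_t,z\rangle^2\le2^k.
$$
Except with probability $20^ke^{-4w}\le e^{-w}$, all these sums are at most $4w$, simultaneously over $I$ and the net points. Passing from the net to the sphere at most doubles their square roots.

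Write $T_I=\sum_{t\in I}c_t\zeta_t$, $T=T_J$ and $D=\sum_tc_t^2\|\zeta_t\|^2$. We have shown that
$$
|\langle T_I,T_{J\setminus I}\rangle|\le4\sqrt w\,\|c\|\,\|T_{J\setminus I}\|.
$$
For uniformly random $I\subseteq J$,
$$
4\,\mathbb E_I\langle T_I,T_{J\setminus I}\rangle=\|T\|^2-D,\qquad
4\,\mathbb E_I\|T_{J\setminus I}\|^2=\|T\|^2+D.
$$
Hence $\big|\|T\|^2-D\big|\le8\sqrt w\,\|c\|\,(\|T\|+\sqrt D)$, which implies the claim. ∎

**Proof of Theorem 1.** Apply Lemma 3 with $w=4u$, and let $\mathcal E_J$ be its failure event. Outside $\mathcal E_J$,
$$
\big|\|T_J\|^2-D_J\big|\le32\sqrt{uH_JD_J}+256\,uH_J.
$$
Take expectations, sum over $J$, and divide by $m$. By Cauchy–Schwarz and claim 2 of Lemma 2, the right side contributes at most $32\sqrt{uQR}+256\,uQ$. Since $(16N)^k\le(eN)^{3k}\le e^{3u}$, claim 3 bounds the contribution of the failure events by $e^{-u}B^2$. By (2), the last term of claim 1 contributes at most $Q$. ∎

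**Proof of Theorem 2.** We truncate the residuals and then separate them by size. Write $e(r)$ for the error (5) as a linear function of the residuals. Let $W_\ell=R_\ell+uQ_\ell$ and $W=\max_\ell W_\ell$. Folds with $W_\ell=0$ contribute nothing. Define
$$
r_\ell^\flat=r_\ell\,\mathbf 1\big[r_\ell^2\|\psi\|^2\le2mW_\ell/\delta\big].
$$
By Markov's inequality, conditionally on the training data, each held-out residual is changed with probability at most $\delta/(2m)$. Moreover,
$$
\|\phi(r_\ell-r_\ell^\flat)\|\le\frac{R_\ell}{\sqrt{2mW_\ell/\delta}}\le\sqrt{W/m}.
$$
Thus $\|e(r)-e(r^\flat)\|\le\sqrt{W/m}$ with probability at least $1-\delta/2$.

For $\nu\in\mathbb Z$, let $r_\ell^\nu=2^{-\nu}r_\ell^\flat\,\mathbf 1[4^{\nu-1}<W_\ell\le4^\nu]$. These functions still do not depend on fold $\ell$, and at most one of them is nonzero for each $\ell$. Consequently
$$
\sum_\nu(r_\ell^\nu)^2\|\psi\|^2\le\frac{2m}\delta,\qquad
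\sum_\nu\big(R(r^\nu)+uQ(r^\nu)\big)\le1.
$$
Run the proof of Theorem 1 for each $\nu$, with the same events $\mathcal E_J$, and sum over $\nu$. Bound (6) holds for this sum with $B^2=2m/\delta$, because $P_t$ also at most doubles the supremum norm of an $\ell_2$-valued function. Since $k\ln(em/k)\ge\ln m$, we have $e^{-u}\le\delta/m$. We obtain
$$
m\sum_\nu\mathbb E\|e(r^\nu)\|^2\le C.
$$
Finally, $e(r^\flat)=\sum_\nu2^\nu e(r^\nu)$, and only terms with $4^{\nu-1}<W$ are nonzero. Cauchy–Schwarz gives $\|e(r^\flat)\|^2\le6W\sum_\nu\|e(r^\nu)\|^2$. Markov's inequality with failure probability $\delta/2$ completes the proof. ∎

## B Proof of the Realized Error Estimate

**Proof of Theorem 3.** Put
$$
\omega=\sqrt{\sigma\|\psi\|},\qquad h_\ell=r_\ell\,\omega,\qquad
U^4=\max_\ell\mathbb Eh_\ell(S)^4,\qquad
\kappa(S,S')=\frac{\langle\psi(S),\psi(S')\rangle}{\omega(S)\omega(S')}.
$$
For independent $S,S'\sim\mathcal D$, we have $\kappa^2=|XX'|$, where
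$$
X=\Big\langle\frac{\psi(S)}{\sigma(S)},\frac{\psi(S')}{\|\psi(S')\|}\Big\rangle
$$
and $X'$ is the same expression with $S$ and $S'$ exchanged. Hence $\mathbb Ee^{\kappa^2}\le\frac12\mathbb E(e^{X^2}+e^{X'^2})\le2$.

Let $\mu_t$ be the point mass at $S_t$ minus $\mathcal D$. For $s\in F_\ell$ and $t\in F_{\ell'}$,
$$
\langle g_s,g_t\rangle=\iint\kappa(S,S')\,h_\ell(S)\,h_{\ell'}(S')\,d\mu_s(S)\,d\mu_t(S'). \tag{7}
$$
Each such integral expands into four terms. For $s=t$, the terms with two point masses add up to $m\hat R$. By Hölder's inequality, the other terms with $s=t$ have total $L^1$ norm at most $3mU^2$.

For $s\ne t$, replace $\kappa$ by $\kappa\mathbf 1[\kappa^2\le L]$, where $L=4\ln m$. The discarded kernel has $L^2$ norm at most $\sqrt{2L}\,m^{-2}$. By Hölder's inequality, the sum changes by at most $C\sqrt L\,U^2$ in $L^1$.

It remains to show that, for each ordered pair of folds, the truncated terms (7) with $s\ne t$ have a sum of $L^2$ norm at most $C\sqrt L\,NU^2$. Adding over the $k^2$ pairs and dividing by $m$ then proves the theorem.

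*One fold.* If $\ell=\ell'$, condition on the training data and the seed. Terms belonging to different unordered pairs $\{s,t\}$ are orthogonal. Each has unconditional second moment at most $LU^4$, so the bound follows.

*Two folds.* If $\ell\ne\ell'$, replace $\mathcal D$ in each $\mu_t$ by the point mass at an independent copy of $S_t$. By Jensen's inequality, this can only increase the $L^2$ norm. Generate each sample and its copy by drawing two independent sets and using a uniform sign to decide which is the real sample. Write $\epsilon$ and $\epsilon'$ for the signs in folds $\ell$ and $\ell'$.

Up to signs, the sum now consists of four expressions of the form
$$
Y=\sum_{s,t}\kappa_{st}\,\epsilon_s\epsilon'_t\,x_s(\epsilon')\,y_t(\epsilon),
\qquad \kappa_{st}^2\le L,\qquad \mathbb Ex_s^4,\ \mathbb Ey_t^4\le U^4.
$$
Here $\kappa_{st}$ does not depend on the signs, and we suppress dependence on all other randomness.

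In $\mathbb EY^2$, the terms with $s=s'$ sum to
$$
\mathbb E\sum_sx_s^2\Big(\sum_t\kappa_{st}\epsilon'_ty_t\Big)^2\le\sqrt3\,LN^2U^4,
$$
by Cauchy–Schwarz and the fourth-moment bound for Rademacher sums. The same holds for $t=t'$, and the terms counted twice are nonnegative.

Conditionally on everything except $\epsilon$ and $\epsilon'$, the remaining terms sum to
$$
\sum_{s\ne s',\,t\ne t'}\kappa_{st}\kappa_{s't'}\;
\mathbb E_{\epsilon'}[\epsilon'_t\epsilon'_{t'}x_sx_{s'}]\;
\mathbb E_\epsilon[\epsilon_s\epsilon_{s'}y_ty_{t'}].
$$
Bessel's inequality gives $\sum_{t\ne t'}(\mathbb E_{\epsilon'}[\epsilon'_t\epsilon'_{t'}x_sx_{s'}])^2\le2\,\mathbb E_{\epsilon'}[x_s^2x_{s'}^2]$, and likewise for the other factor. By Cauchy–Schwarz, the displayed sum has expectation at most $2LN^2U^4$. Thus $\mathbb EY^2\le6LN^2U^4$. ∎

## C Scales for Beta Shapley and Weighted Banzhaf Values

**Proof of Lemma 1.** Let $x\in\{0,1\}^n$ be the indicator of a uniformly random set $S$ of size $s$, and let $y=x-\frac sn\mathbf 1$. Then
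$$
a(S)=(p_{s-1}+p_s)\,y+\frac{sp_{s-1}-(n-s)p_s}{n}\,\mathbf 1. \tag{8}
$$
For $z$ with nonnegative entries, expand $\prod_i(1+(e^{z_i}-1)x_i)$ and use $\Pr[A\subseteq S]\le(s/n)^{|A|}$. With Hoeffding's lemma, this gives $\mathbb Ee^{\langle z,y\rangle}\le e^{\|z\|^2/8}$. Passing to the complement of $S$ handles nonpositive $z$. Cauchy–Schwarz then gives $\mathbb Ee^{\langle z,y\rangle}\le e^{\|z\|^2/4}$ for all $z$. Hence $y$ is subgaussian with a universal constant, and (8) proves part 1.

For Beta Shapley values and $0<s<n$, we have $(n-1-s+\alpha)p_s=(s-1+\beta)p_{s-1}$. It follows that $|sp_{s-1}-(n-s)p_s|\le C(p_{s-1}+p_s)$. Also, (8) gives $\|a(S)\|^2\ge(p_{s-1}+p_s)^2d(S)/2$. For $s\in\{0,n\}$, the scale in part 1 is at most $C\|\psi(S)\|$. This proves part 2.

For weighted Banzhaf values, let $\pi$ be the product Bernoulli$(\theta)$ distribution. Then
$$
a(S)=\frac{\pi(S)\,(x-\theta\mathbf 1)}{\theta(1-\theta)}.
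$$
So $Z=\Theta(\sqrt n)$, and $\mathcal D^\star/\pi$ is bounded above and below by positive constants. By Hoeffding's lemma, $\psi$ is subgaussian with constant $C$ under $\pi$, and hence under $\mathcal D^\star$. This proves part 3. ∎

For Shapley values, $\sum_{|S|=s}\|a(S)\|$ equals $\sqrt{n/(s(n-s))}$ for $0<s<n$ and $n^{-1/2}$ for $s\in\{0,n\}$. Therefore
$$
Z=\Theta(\sqrt n),\qquad
\mathbb E_{\mathcal D^\star}[1/d(S)]=O(n^{-1/2}),\qquad
\mathcal D^\star(\{i\})=\Theta(n^{-3/2}). \tag{9}
$$
These estimates give the Shapley bounds in Section 2.

## D Proofs for Worst-Case Learners

For Banzhaf values, identify $S_t$ with $x_t\in\{\pm1\}^n$, so that $\psi(x)=2x$. A residual with $r(x)=r(-x)$ has $\phi(r)=0$. In each construction we take $v=0$ and $f^{(\ell)}=-r_\ell$, and we set $\operatorname{sign}(0)=1$.

**Proof of Theorem 4.** Let $T$ be a sum of independent centered variables bounded by $1$, with total variance $V\ge1$. Then $\mathbb ET^4\le V+3V^2\le4V^2$, so Hölder's inequality gives
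$$
(\mathbb E|T|)^2\ge(\mathbb ET^2)^3/\mathbb ET^4\ge V/4. \tag{10}
$$

*Part 1.* Let $h(x)$ indicate that the first $j$ coordinates of $x$ are equal. Its mean is $q=2^{1-j}\ge1/N$. Define
$$
T_\ell=\sum_{t\in F_\ell}h(x_t)\,x_{t,1},\qquad
r_\ell=h\prod_{\ell'\ne\ell}\operatorname{sign}(T_{\ell'}).
$$
Then $\phi(r_\ell)=0$ and $R_\ell=4nq$.

For $i>j$, the signs $x_{t,i}$ are independent of the held-out residuals, so $\mathbb E(me_i)^2=4mq$. For $i\le j$, we have $|me_i|=2G$, where $G=\sum_\ell|T_\ell|$. The $T_\ell$ are independent, so (10) gives $\mathbb EG^2\ge mq\,(1+(k-1)/4)$. This proves the bound on $\Lambda$.

Moreover, $(\mathbb EG)^2\ge kmq/4$ and $\mathbb EG^2\le kmq$. By the Paley–Zygmund inequality, $G^2\ge kmq/16$ with probability at least $1/16$. On that event $\|e\|^2\ge jkq/(4m)$, as claimed.

*Part 2.* Let $q=\mathcal D^\star(\{1\})\le1/2$. By (9), we may assume $Nq\ge2$. For $i\le n/2$, put
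$$
T_{\ell,i}=\#\{t\in F_\ell:S_t=\{i\}\}-Nq,\qquad
r_\ell(\{i\})=\prod_{\ell'\ne\ell}\operatorname{sign}(T_{\ell',i}),
$$
and let $r_\ell$ vanish elsewhere. Then $R=Z^2q\lfloor n/2\rfloor=\Theta(\sqrt n)$, and
$$
me=\sum_{i\le n/2}c_i\,\psi(\{i\}),\qquad |c_i|=\sum_\ell|T_{\ell,i}|.
$$
The vector $\psi(\{i\})$ has length $Z$ and is a positive multiple of the $i$th basis vector minus $\mathbf 1/n$. Hence $\|me\|^2\ge\frac12Z^2\sum_ic_i^2$. By (10), $\mathbb Ec_i^2\ge k^2Nq/8$, which gives $\Lambda\ge k/16$. ∎

**Proof of Theorem 5.** Write $I(\lambda)=(\lambda-1-\ln\lambda)/2$. The hypotheses imply $k=o(n)$ and $\ln N=o(n)$. The even moments of a Rademacher sum $G$ of unit variance are at most those of a standard Gaussian, so
$$
\mathbb Ee^{\tau G^2/2}\le(1-\tau)^{-1/2}\qquad(0\le\tau<1). \tag{11}
$$

*Upper bound.* Fix $\lambda>\lambda_\gamma$ and $\varepsilon\in(0,1)$. For a pattern $J$ and a fixed unit vector $c$, Chernoff's bound and (11) give
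$$
\Pr\Big[\Big\|\sum_{t\in J}c_tx_t\Big\|^2>\lambda n\Big]\le e^{-nI(\lambda)}.
$$
Take a union bound over an $\varepsilon$-net of the unit sphere of $\mathbb R^J$. Outside an event $\mathcal E_J$ of probability at most $(3/\varepsilon)^ke^{-nI(\lambda)}$, we obtain $\|T_J\|^2\le\lambda(1-\varepsilon)^{-2}D_J$.

Lemma 2, with $B^2=4n$ and $R=4n\rho$, now gives
$$
\Lambda\le\frac{\lambda}{(1-\varepsilon)^2}+\frac{(48N/\varepsilon)^k\,e^{-nI(\lambda)}}{\rho}.
$$
The last term is $\exp(-n(I(\lambda)-\gamma)+o(n))$ and tends to zero. Let $\varepsilon\downarrow0$ and $\lambda\downarrow\lambda_\gamma$.

*Lower bound.* Fix $\lambda\in(1,\lambda_\gamma)$. The learners will agree on one unusually well-aligned tuple of samples, although none of them sees the whole sample.

*Step 1: aligned tuples.* On $\{\pm1\}^k$, let $G=k^{-1/2}\sum_\ell y_\ell$. Let $q\propto e^{\tau G^2/2}$ be a density with respect to the uniform measure, with $\tau=1-1/\lambda$. The central limit theorem, with uniform integrability supplied by (11), gives
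$$
\mathbb E_qG^2\to\lambda,\qquad \mathbb E_q\ln q\to I(\lambda)<\gamma.
$$

For $A\subseteq[k]$, let $q_A$ be the marginal density of the coordinates in $A$. Since $q$ is exchangeable and conditioning reduces entropy, the entropy per coordinate of these marginals is nonincreasing in $|A|$. Thus, for large $n$,
$$
(n-1)\,\mathbb E_q\ln q_A\le\frac{|A|}{k}(n-1)\,\mathbb E_q\ln q\le|A|\ln N.
$$
For a small fixed $b>0$, Jensen's inequality and (11) give $\mathbb E_qq_A^{\,b}\le\mathbb E_qq^b=O(1)$. Also $\mathbb E_qq_A^{-1}=1$. Hence $\ln q_A$ is subexponential under $q$, uniformly in $k$ and $A$. By (11), so is $G^2$.

For an array $y=(y_1,\dots,y_k)$ with $y_\ell\in\{\pm1\}^{n-1}$, let $L_A(y)$ be the product of $q_A$ over its $n-1$ columns, and let $L=L_{[k]}$. Put $\varepsilon=(k/n)^{1/4}$. Call $y$ *typical* if
$$
L_A(y)\le N^{|A|}e^{\varepsilon n}\ \text{ for all }A,
\qquad
\Big\|\sum_\ell y_\ell\Big\|^2\ge k\big((n-1)\,\mathbb E_qG^2-\varepsilon n\big).
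$$
Under the density $L$, the columns are independent. By Bernstein's inequality, $y$ fails to be typical with probability at most $(2^k+1)e^{-\Omega(\varepsilon^2n)}=o(1)$.

*Step 2: isolating a tuple.* Let $\eta=4^{-k}e^{-\varepsilon n}$. The shared seed *marks* each typical array $y$ independently with probability $\eta N^{-k}L(y)\le1$. It marks no other array.

For $x\in\{\pm1\}^n$, let $\bar x$ be its last $n-1$ coordinates multiplied by its first coordinate. Let $M$ count the tuples $(t_1,\dots,t_k)\in F_1\times\dots\times F_k$ whose array $(\bar x_{t_1},\dots,\bar x_{t_k})$ is marked. By Step 1, $\mathbb EM=(1-o(1))\eta$.

At most $N^{2k-|A|}$ ordered pairs of tuples agree exactly on the folds in $A$. Their arrays $y,y'$ satisfy $\mathbb E[L(y')\mid y]=L_A(y)$. The probability that these arrays are distinct and both marked is therefore at most
$$
\eta^2N^{-2k}\,\mathbb E\big[L(y)L_A(y)\mathbf 1[y\text{ typical}]\big]
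\le\eta^2N^{|A|-2k}e^{\varepsilon n}.
$$
Such pairs contribute at most $2^k\eta^2e^{\varepsilon n}=2^{-k}\eta$ to $\mathbb E[M(M-1)]$. Distinct tuples with equal arrays contribute at most $\big((1+N2^{1-n})^k-1\big)\mathbb EM=o(\eta)$. Consequently
$$
\Pr[M=1]\ge\mathbb EM-\mathbb E[M(M-1)]=(1-o(1))\,\mathbb EM.
$$

*Step 3: the learner.* Given $x$, the learner for fold $\ell$ searches for indices $t_{\ell'}\in F_{\ell'}$, $\ell'\ne\ell$, that form a marked array with $\bar x$ in position $\ell$. If there is exactly one such choice, it sets
$$
r_\ell(x)=\prod_{\ell'\ne\ell}x_{t_{\ell'},1}.
$$
Otherwise it sets $r_\ell(x)=0$. This uses only the training folds and the seed. Since $r_\ell(x)=r_\ell(-x)$, we have $\phi(r_\ell)=0$.

At most $kM$ samples have a nonzero held-out residual, so $mR\le4nk\,\mathbb EM$. When $M=1$, these samples are exactly the members of the marked tuple, and
$$
me=2\Big(\prod_\ell x_{t_\ell,1}\Big)\sum_\ell(1,\bar x_{t_\ell}).
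$$
Typicality then gives $\|me\|^2\ge4(\lambda-o(1))kn$. Therefore
$$
\Lambda=\frac{\mathbb E\|me\|^2}{mR}\ge(\lambda-o(1))\,\frac{\Pr[M=1]}{\mathbb EM}=\lambda-o(1).
$$
Finally, $|r_\ell|\le1$ and $\rho\ge\Pr[M=1]/N=e^{-o(n)}$, so the sequence is nondegenerate. ∎
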